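# Fully Smoothed ℓ₁-TV Models: Matching Error Bounds without Strict Extrema, and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** Baus, Nikolova and Steidl proved that the minimizer $\hat u$ of a fully smoothed anisotropic ℓ₁-TV functional satisfies $\|\hat u-f\|_\infty\le b$, with $b$ independent of the input image $f$. They showed that $b$ is nearly attained for small smoothing if $f$ has a pronounced one-pixel extremum. We remove this hypothesis by replacing $b$ with a constant $b_f\le b$, given by a signed perimeter-to-area ratio $\eta_f$. For every digital image with $b_f\le 1/2$ we bound $\|\hat u-f\|_\infty-b_f$ from both sides. The bounds are explicit, do not depend on the image size, and vanish with the smoothing of the TV term.

We also find the optimal rate for the four-pixel neighborhood, assuming $b<1/2$, a $\mathcal C^2$ data term with positive second derivative, and a smoothing of width $s$ with integrable tail. Over all digital images with $\eta_f\ge\rho$, the worst deviation from $b_f$ has exact order $s$ if $2<\rho\le 8/3$, order $\sqrt s$ if $\rho=2$, and order $\sqrt{s\log(1/s)}$ if $\rho<2$.

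**Keywords** Smoothed ℓ₁-TV model · ℓ∞ error · Parameter choice · Signed perimeter · Optimal rates

## 1 Introduction

In [10], Nikolova, Wen and Chan used smoothed ℓ₁-TV functionals to break the ties between the pixels of a digital image $f$. A fast algorithm for this task was given in [9]. The minimizer $\hat u$ keeps the order of distinct gray values if $\|\hat u-f\|_\infty<1/2$, so this error governs the choice of the parameters.

Baus, Nikolova and Steidl [2] found an upper bound $b$ for the error that does not involve $f$. Their matching lower bound needs an inner pixel that lies above all its neighbors, or below all of them, by more than $2b$. Other images are not covered, for instance any image enlarged by pixel replication. We shall see that without a strict inner extremum, $b$ is never the right value.

More is known for the nonsmooth TV term. For quadratic fidelity and small regularization, Kirisits, Scherzer and Setterqvist [7] show that the residual is a multiple of the minimal subgradient of TV at $f$, and that this subgradient is minimal in every $\ell_p$ norm. Chatterjee and Ghoshal [5] express each pixel of the minimizer, on any graph and for separable convex losses, as a min-max over nested sets with signed boundary counts. Zhang [12] gives pixelwise bounds for noisy piecewise constant images.

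These results describe the limit of vanishing smoothing for a fixed image, and we do not claim the value of this limit as new. They do not cover a positive smoothing parameter. The usual comparison of objective values, see e.g. [3], loses a factor that grows with the number of pixels. The difficulty lies on the flat regions of $f$, where smoothing redistributes the residual over long distances.

We attach to each image a ratio $\eta_f$ and a constant $b_f\le b$, and prove the following.

- For every real-valued image with $b_f<\infty$, the error is at most $b_f$ plus an explicit remainder that does not depend on the image size (Theorem 1).
- A matching lower bound holds for every digital image with $b_f\le1/2$, and for every image covered by [2] (Theorem 2 and Corollary 1). For the choice $b\le 1/2$ made in [2], this covers all digital images.
- For the four-pixel neighborhood, $b<1/2$ and the regularity assumptions of Sect. 5, the worst-case remainder has three different exact orders, with a transition at $\eta_f=2$ (Theorem 4). The images treated in [2] have $\eta_f=4$.

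The proof of Theorem 1 combines truncation in the manner of Stampacchia [11] with an exponential weight, a device familiar from decay estimates [1]. Optimality conditions are also summed over level sets in [5, 12]. Here we use the level sets of the residual.

Section 2 fixes the model and introduces $\eta_f$. The error bounds are proved in Sect. 3 and turned into parameter rules in Sect. 4. Section 5 treats the rates, and Sect. 6 constructs images that attain them. Open questions are collected in Sect. 7.

## 2 The Model and the Signed Perimeter Ratio

An image is a real function $f=(f_i)$ on a finite rectangle $\mathbb I\subset\mathbb Z^2$. It is *digital* if its values are integers. Constant images are their own minimizers and are excluded throughout.

We write $i\sim j$ for neighbors in $\mathbb I$. For $\mathcal N4$ these are the horizontal and vertical ones, with weight $\gamma_{ij}=1$. For $\mathcal N8$ the diagonal ones are added, with weight $1/\sqrt2$. An inner pixel has $D$ neighbors of total weight $\eta$, so $(D,\eta)=(4,4)$ or $(8,4+2\sqrt2)$. Let $\gamma_*$ be the smallest weight and put $\eta_*:=\eta-2\gamma_*$.

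The functional is

$$J(u,f):=\sum_{i\in\mathbb I}\psi(u_i-f_i)+\beta\sum_{\{i,j\}:\,i\sim j}\varphi\big(\gamma_{ij}(u_i-u_j)\big),\qquad\beta>0. \tag{1}$$

The functions $\psi$ and $\varphi$ depend on parameters $\alpha_1>0$ and $\alpha_2>0$, respectively. The following assumptions are contained in those of [2].

**H0** $\psi$ and $\varphi$ are even and of class $\mathcal C^1$.

**H1$^\psi$** $\psi'$ is a strictly increasing map of $\mathbb R$ onto $(-Y,Y)$, where $0<Y\le\infty$.

**H1$^\varphi$** $\varphi'$ is nondecreasing and tends to $1$ at $+\infty$.

**H2$^\varphi$** For each $t>0$, $\varphi'(t,\alpha_2)\to1$ as $\alpha_2\searrow0$.

The first three are always in force. They imply that (1) has a unique minimizer $\hat u$. We set

$$r:=f-\hat u,\qquad E:=\|r\|_\infty,\qquad B(x):=(\psi')^{-1}(\beta x), \tag{2}$$

with $B(x):=\pm\infty$ if $\pm\beta x\ge Y$.

Let $\nu_f$ be the largest value of $\min_{j\sim i}\gamma_{ij}|f_i-f_j|$ over the inner pixels $i$ that are strict local extrema of $f$. Put $\nu_f:=0$ if there are none. For $\beta\eta<Y$, Theorems 1 and 2 of [2] state that

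$$E\le b:=B(\eta),\qquad\text{and}\qquad E\ge B\big(\eta\,\varphi'(\nu_f-2b)\big)\ \text{ if }\nu_f>2b. \tag{3}$$

We measure the smoothing through $\omega:=1-\varphi'$. For $0<\tau<1$ let

$$\kappa_\tau:=\sup_{t\ge0}t\big(\omega(t)-\tau\big),\quad \kappa:=\sup_{t\ge0}t\,\omega(t),\quad K:=\int_0^\infty\omega(t)\,dt,\quad \lambda_\tau:=\frac{D\kappa_\tau}{\eta\tau}. \tag{4}$$

**Remark 1** Since $\omega$ is continuous and nonincreasing with $\omega(0)=1$, we have $0<\kappa_\tau\le\kappa\le K\le\infty$. If $\omega(t)\le\tau$, then $\kappa_\tau\le t$. Hence $\kappa_\tau$ is finite, and under H2$^\varphi$ it tends to $0$ as $\alpha_2\searrow 0$. By definition,

$$\gamma\,\omega(\gamma t)\le\gamma\tau+\kappa_\tau/t\qquad(\gamma,t>0). \tag{5}$$

For $S\subset\mathbb I$ let $\partial S:=\{(i,j):i\in S,\ j\notin S,\ i\sim j\}$. The *signed perimeter* of $S$ is

$$P_f(S):=\sum_{(i,j)\in\partial S}\gamma_{ij}\chi_{ij},\qquad \chi_{ij}:=\begin{cases}+1&\text{if }f_i>f_j,\\-1&\text{if }f_i\le f_j.\end{cases} \tag{6}$$

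Our replacements for $\eta$ and $b$ are

$$\eta_f:=\max_{\sigma=\pm1}\ \max_{\emptyset\ne S\subset\mathbb I}\frac{P_{\sigma f}(S)}{|S|},\qquad b_f:=B(\eta_f). \tag{7}$$

Taking $S=\{f=\max f\}$ shows that $\eta_f>0$. For a maximizing pair $(\sigma,S)$, consider the smallest positive jump $\sigma(f_i-f_j)$ on $\partial S$. Let $\mu_f$ be the largest such number over all maximizing pairs. Digital images have $\mu_f\ge1$.

**Lemma 1** (i) *$P_f(S)$ is additive over the connected components of $S$, and over the intersections of $S$ with the sets $\{f=c\}$.*

(ii) *We have $\eta_f\le\eta$. Equality holds if and only if $\nu_f>0$, and then $\mu_f\ge\nu_f$.*

(iii) *A connected set $S$ with $m$ pixels satisfies*

$$\sum_{(i,j)\in\partial S}\gamma_{ij}\le\eta_*m+2\gamma_*. \tag{8}$$

*For $\mathcal N4$, every value $\eta_f>2$ has the form $2+2/k$ with $k\in\mathbb N$.*

*Proof* (i) The first claim is clear. By antisymmetry,

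$$P_f(S)=\sum_{i\in S}\sum_{j\sim i}\gamma_{ij}\operatorname{sign}(f_i-f_j)-\sum_{(i,j)\in\partial S,\ f_i=f_j}\gamma_{ij},$$

which gives the second.

(ii) We have $P_{\sigma f}(S)\le\eta|S|$. Equality means that every $i\in S$ is an inner pixel whose neighbors lie outside $S$ and have smaller values of $\sigma f$. A single pixel realizing $\nu_f>0$ is such a set, and its jumps are at least $\nu_f$.

(iii) The set $S$ contains at least $m-1$ pairs of neighbors. So the sum in (8) is at most $\eta m-2\gamma_*(m-1)$. By (i), the maximum in (7) is attained at a connected set. For $\mathcal N4$ and $\eta_f>2$, its signed perimeter is an integer in $(2m,2m+2]$. □

**Remark 2** By the formula in the proof of (i), testing whether $\eta_f\le\rho$ amounts to two minimum cut problems. Ratios of this kind are classical in submodular optimization [6].

Let TV denote the second sum in (1) with $\varphi=|\cdot|$. Its directional derivative at $f$ is

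$$\mathrm{TV}'(f;v)=-\int_0^\infty\big(P_f(\{v<-t\})+P_{-f}(\{v>t\})\big)\,dt.$$

Hence $f$ minimizes the nonsmooth functional $\|u-f\|_1+\beta\,\mathrm{TV}(u)$ exactly when $\beta\eta_f\le1$. Thresholds of this type are studied in [4, 8].

## 3 Bounds for the ℓ∞-Error

As in [2], put $h_i:=\sum_{j\sim i}\gamma_{ij}\varphi'(\gamma_{ij}(\hat u_i-\hat u_j))$.

**Lemma 2** *For all $i\in\mathbb I$ and $S\subset\mathbb I$,*

$$r_i=B(h_i),\qquad \sum_{i\in S}h_i=\sum_{(i,j)\in\partial S}\gamma_{ij}\varphi'\big(\gamma_{ij}(\hat u_i-\hat u_j)\big). \tag{9}$$

*Proof* The equation $\nabla_uJ(\hat u,f)=0$ reads $\psi'(r_i)=\beta h_i$. In the sum over $S$, the pairs inside $S$ cancel because $\varphi'$ is odd. □

The upper bound needs no assumption on the image.

**Theorem 1** *Let H0, H1$^\psi$ and H1$^\varphi$ hold. For every image $f$ and every $\tau\in(0,1)$,*

$$\|\hat u-f\|_\infty\le B(\eta_f+2\eta\tau)+2\lambda_\tau\log\frac9\tau. \tag{10}$$

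*Proof* Replacing $f$ by $-f$ changes the sign of $r$ and preserves $\eta_f$. So we may assume that $E=r_o$ for some pixel $o$. We may also assume that $t_0:=B(\eta_f+2\eta\tau)$ is finite. Write $\lambda=\lambda_\tau$ and

$$a_{ij}:=\gamma_{ij}\Big(\varphi'\big(\gamma_{ij}(\hat u_i-\hat u_j)\big)-\chi_{ij}\Big)\le2\gamma_{ij}.$$

By (7) and (9), every set $S$ satisfies

$$\sum_{i\in S}(h_i-\eta_f)\le\sum_{(i,j)\in\partial S}a_{ij}. \tag{11}$$

Let $r_i>r_j$. If $f_i>f_j$, then $a_{ij}\le0$. Otherwise $\hat u_i-\hat u_j\le-(r_i-r_j)$, so $a_{ij}\le\gamma_{ij}\omega(\gamma_{ij}(r_i-r_j))$. In both cases (5) gives

$$a_{ij}\le\gamma_{ij}\tau+\frac{\kappa_\tau}{r_i-r_j}. \tag{12}$$

Next we localize around $o$ with the weights $\zeta_i:=\exp(-\tau|i-o|_1/2)$. Neighbors have $\ell_1$ distance at most $2$, and $\tanh(\tau/2)\le\tau/2$. Therefore

$$2|\zeta_i-\zeta_j|\le\tau(\zeta_i+\zeta_j)\quad(i\sim j),\qquad Z:=\sum_{i\in\mathbb I}\zeta_i\le\Big(1+\frac4\tau\Big)^2\le\frac{25}{\tau^2}.$$

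For $t\ge t_0$ let $S_t:=\{r>t\}$ and $W(t):=\sum_{i\in S_t}\zeta_i$. On $S_t$ we have $h_i-\eta_f\ge2\eta\tau$.

Apply (11) to $S=S_t\cap\{\zeta>x\}$ and integrate over $x>0$. A pair $(i,j)\in\partial S_t$ belongs to $\partial S$ for $x<\zeta_i$. A pair with both pixels in $S_t$ belongs to $\partial S$ for $\zeta_j\le x<\zeta_i$. Using (12), we obtain

$$\begin{aligned}2\eta\tau W(t)&\le\sum_{(i,j)\in\partial S_t}\zeta_ia_{ij}+\sum_{\{i,j\}\subset S_t,\ i\sim j}2\gamma_{ij}|\zeta_i-\zeta_j|\\ &\le\tau\sum_{i\in S_t}\zeta_i\sum_{j\sim i}\gamma_{ij}+\kappa_\tau\sum_{(i,j)\in\partial S_t}\frac{\zeta_i}{r_i-r_j}.\end{aligned}$$

The first term in the last line is at most $\eta\tau W(t)$, whence

$$\eta\tau W(t)\le\kappa_\tau\sum_{(i,j)\in\partial S_t}\frac{\zeta_i}{r_i-r_j}.$$

We integrate this over all levels above $t$. A pair $(i,j)$ occurs only at the levels in $[r_j,r_i)$. Its integrated term is thus at most $\zeta_i$, and vanishes unless $i\in S_t$. Each pixel has at most $D$ neighbors, so

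$$F(t):=\int_t^\infty W(t')\,dt'=\sum_i\zeta_i(r_i-t)_+\le\lambda W(t)\qquad(t\ge t_0).$$

The function $F$ is Lipschitz with $F'=-W$ almost everywhere, and $F(t_0)\le\lambda Z$. Hence $F(t)\le\lambda Ze^{-(t-t_0)/\lambda}$ for $t\ge t_0$.

If $E-\lambda<t_0$, then (10) holds. Otherwise the term $i=o$ gives $F(E-\lambda)\ge\lambda$, and so $E\le t_0+\lambda(1+\log Z)$. Since $25e<81$, this proves (10). □

Two comments relate Theorem 1 to (3).

- The bound is finite for small $\tau$ as soon as $\beta\eta_f<Y$, whereas (3) requires $\beta\eta<Y$. If $\eta_f=\eta$, the upper bound in (3) remains the better one.
- If $\nu_f=0$, then $E\le B(\eta-\gamma_*)$ for every $\varphi$. Indeed, $o$ then lies on the border of $\mathbb I$ or has a neighbor with $f_j\ge f_o$. In the second case $r_j\le r_o$ gives $\hat u_j\ge\hat u_o$. Either way $h_o\le\eta-\gamma_*$. So the error stays away from a finite $b$.

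**Theorem 2** *Let H0, H1$^\psi$ and H1$^\varphi$ hold. For every image $f$, every nonempty $S\subset\mathbb I$ and $\sigma=\pm1$,*

$$\psi'(E)\ge\frac\beta{|S|}\sum_{(i,j)\in\partial S}\gamma_{ij}\varphi'\Big(\gamma_{ij}\big(\sigma(f_i-f_j)-2E\big)\Big). \tag{13}$$

*Consequently, for every $\tau\in(0,1)$,*

$$\|\hat u-f\|_\infty\ge\min\Big\{B(\eta_f-2\eta\tau),\ \frac{\mu_f-\lambda_\tau}2\Big\}. \tag{14}$$

*Proof* We have $\beta\sigma h_i\le\psi'(E)$ and $\sigma(\hat u_i-\hat u_j)\ge\sigma(f_i-f_j)-2E$. So (13) follows from (9).

Now let $(\sigma,S)$ realize $\eta_f$ and $\mu_f$, and suppose that $2E<\mu_f-\lambda_\tau$. If $\sigma(f_i-f_j)\le0$, the corresponding term in (13) is at least $-\gamma_{ij}$. Otherwise $\sigma(f_i-f_j)-2E>\lambda_\tau$, and by (5) the term is at least $\gamma_{ij}-\gamma_{ij}\tau-\kappa_\tau/\lambda_\tau$. Summing gives

$$\psi'(E)/\beta\ge\eta_f-\eta\tau-D\kappa_\tau/\lambda_\tau=\eta_f-2\eta\tau. \qquad\square$$

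**Corollary 1** *Assume also H2$^\varphi$, and fix $\psi$, $\beta$ and $\delta>0$. Then*

$$\|\hat u-f\|_\infty-b_f\to0\qquad\text{as }\alpha_2\searrow0,$$

*uniformly over all images of all sizes with $b_f\le\min\{\delta,\mu_f/2\}$. In particular, the convergence is uniform over all digital images with $b_f\le1/2$.*

*Proof* For these images $\eta_f\in[0,\psi'(\delta)/\beta]$. The function $B$ is finite and uniformly continuous on a neighborhood of this interval. In (10) and (14), first take $\tau$ small and then use Remark 1. □

We add three observations.

- The lower bound in (3) follows from (13) for a single pixel realizing $\nu_f$, together with $E\le b$. By Lemma 1(ii), the hypothesis $\nu_f>2b$ implies $b_f=b<\mu_f/2$.
- The constant in the condition $b_f\le\mu_f/2$ cannot be increased. The two-pixel image $f=(1,0)$ has $\mu_f=1$, $r_2=-r_1$ and $\psi'(r_1)=\beta\varphi'(1-2r_1)$. Hence $E<1/2$ for all parameters.
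- Under H2$^\varphi$, for any digital image and $0<\delta<1/2$, we have $\limsup_{\alpha_2\searrow0}E\le\delta$ if and only if $\beta\eta_f\le\psi'(\delta)$. Sufficiency is Corollary 1, and necessity follows from (14).

## 4 Explicit Parameter Estimates

Let $f$ be digital, let $0<\delta\le1/2$ be the desired error, and suppose that $y:=\beta\eta_f<1$. Table 1 lists the value $\widehat\alpha_1$ for which $b_f=\delta$. These are the formulae of [2, Table 2] with $\eta_f$ in place of $\eta$. The table also lists the constants in (4).

**Table 1** Constants for a function used as $\psi$ (with $\alpha=\alpha_1$) or as $\varphi$ (with $\alpha=\alpha_2$)

| function | derivative | $\widehat\alpha_1$ | $\kappa$ | $K$ |
|---|---|---|---|---|
| Θ1 | $t/\sqrt{t^2+\alpha}$ | $\delta^2(y^{-2}-1)$ | $\le\sqrt{\alpha_2/8}$ | $\sqrt{\alpha_2}$ |
| Θ2 | $t/(\alpha+\lvert t\rvert)$ | $\delta(y^{-1}-1)$ | $\alpha_2$ | $\infty$ |
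| Θ3 | $\tanh(t/\alpha)$ | $\delta/\operatorname{atanh}y$ | $\le\alpha_2/e$ | $\alpha_2\log2$ |
| Huber ($\varphi$ only) | $t/\max\{\alpha,\lvert t\rvert\}$ | – | $\alpha_2/4$ | $\alpha_2/2$ |

The next rule selects $\alpha_2$.

**Corollary 2** *Let $\psi\in\mathcal C^2$ with $\psi''>0$, and put $L:=\beta/\min_{[-1,1]}\psi''$. Let $0<\varepsilon<\min\{1,4\eta L\}$. If*

$$\kappa\le\frac{\varepsilon^2}{16DL\log(36\eta L/\varepsilon)}, \tag{15}$$

*then $b_f-\varepsilon\le\|\hat u-f\|_\infty\le b_f+\varepsilon$ for every digital image with $b_f\le1/2$.*

*Proof* Take $\tau=\varepsilon/(4\eta L)$. Then $|B(\eta_f\pm2\eta\tau)-b_f|\le\varepsilon/2$, and (15) gives $2\lambda_\tau\log(9/\tau)\le\varepsilon/2$. Now apply (10) and (14). □

As an example for $\mathcal N4$, take a digital image with a strict inner extremum, and obtain $f$ by replacing each pixel with an $a\times a$ block. The pairs in $\partial S$ sit at the ends of the maximal horizontal and vertical runs of $S$. A run contributes at most $2$ to $P_{\pm f}(S)$. It contributes at most $0$ if one of its ends cuts a block, which is the case for every run shorter than $a$. Hence $\eta_f\le4/a$, and the block of the extremum gives equality.

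For $\psi=\Theta1$, $\beta=0.2$ and $\alpha_1=9/64$ we have $b=0.5$. For $a=2$, the lower bound in (3) does not apply, and the error tends to $b_f=B(2)\approx0.164$.

## 5 Rate Estimates

For $\eta_f\ge\eta_*$ the remainder in (10) can be reduced, because (8) constrains the shape of the level sets of $r$.

**Theorem 3** *Let H0, H1$^\psi$ and H1$^\varphi$ hold. For every image $f$ and every $\theta>0$ with $\eta_f\le\eta_*+\theta$,*

$$\|\hat u-f\|_\infty\le B(\eta_*+\theta)+K/\theta. \tag{16}$$

*Proof* We may assume that $E=r_o>t_0:=B(\eta_*+\theta)$. For $t\in[t_0,E)$ let $C_t$ be the component of $\{r>t\}$ containing $o$, and let $m=|C_t|$. Then

$$\sum_{i\in C_t}h_i>(\eta_*+\theta)m\ge P_f(C_t).$$

By (9), some pair $(i,j)\in\partial C_t$ must have $f_i\le f_j$. Since $C_t$ is a component, $r_j\le t<r_i$. Put $x=r_i-r_j$, so that $\hat u_i-\hat u_j\le-x$. From (8) and (9),

$$(\eta_*+\theta)m<\eta_*m+2\gamma_*-\gamma_{ij}\big(1+\varphi'(\gamma_{ij}x)\big)\le\eta_*m+\gamma_*\omega(\gamma_*x).$$

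Thus $r_i-r_j$ is at most the length $x_m$ of the interval $\{x\ge0:\gamma_*\omega(\gamma_*x)>m\theta\}$.

The sets $C_t$ are nested. All levels with $|C_t|=m$ therefore give the same set, and they lie in one interval $[r_j,r_i)$ as above. Hence

$$E-t_0\le\sum_{m\ge1}x_m\le\frac1\theta\int_0^\infty\gamma_*\omega(\gamma_*x)\,dx=\frac K\theta. \qquad\square$$

From now on we use $\mathcal N4$, for which $\eta_*=2$, and we assume the following.

**H3** $\psi$ and $\beta$ are fixed, with $\psi\in\mathcal C^2$, $\psi''>0$ and $b=B(4)<1/2$. Moreover $\varphi'(t)=g(t/s)$ for a width $s>0$ and a fixed function $g$ with $\int_0^\infty(1-g)<\infty$.

The condition on $\varphi$ holds for Θ1 with $s=\sqrt{\alpha_2}$, and for Θ3 and the Huber function with $s=\alpha_2$. Under H3, $K$ is a constant multiple of $s$. Since $1-g$ is monotone and integrable on $(0,\infty)$, we also have

$$\xi:=\omega(1-2b)=o(s)\qquad\text{as }s\searrow0.$$

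Let $G(\rho,s)$ be the supremum of $\big|\,\|\hat u-f\|_\infty-b_f\big|$ over the digital images of all sizes with $\eta_f\ge\rho$.

**Theorem 4** *Consider $\mathcal N4$ and let H0, H1$^\psi$, H1$^\varphi$ and H3 hold. Then, as $s\searrow0$,*

$$G(\rho,s)\asymp\begin{cases}s&\text{if }2<\rho\le8/3,\\ \sqrt s&\text{if }\rho=2,\\ \sqrt{s\log(1/s)}&\text{if }0\le\rho<2.\end{cases} \tag{17}$$

*The implied constants depend only on $\rho,\psi,\beta$ and $g$. Each order is attained by images with values in $\{0,1\}$.*

*Proof of the upper bounds* The function $B$ is Lipschitz on a neighborhood of $[0,4]$. For a maximizing pair in (7), inequality (13) and $E\le b$ give $E\ge B(\eta_f-4\xi)=b_f-o(s)$.

For the other direction, use Theorem 3 with $\theta=\eta_f-2$ if $\rho>2$, and with $\theta=\eta_f-2+\sqrt s$ if $\rho=2$. If $\rho<2$, use Theorem 1 with $\tau=\sqrt{s\log(1/s)}$ and $\kappa_\tau\le K$. □

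The lower bounds are proved in the next section. In the remaining range $\rho>8/3$, Lemma 1(iii) leaves only $\eta_f\in\{3,4\}$. There $b_f-O(\xi)\le E\le b_f$, by the preceding proof, (3) and the second comment after Theorem 1.

## 6 Worst-Case Images

All images in this section are indicator functions $f=1_A$, with a margin of three zero pixels along the border of $\mathbb I$. For $\mathcal N4$, inequality (8) reads $|\partial S|\le2|S|+2$.

**Lemma 3** *Suppose that all maximal horizontal runs of zeros of $f=1_A$ have length at least $2$, and all maximal vertical ones at least $3$. Then*

$$\eta_f\le\max\Big\{\frac53,\ \max_{\emptyset\ne S\subset A\text{ connected}}\frac{P_f(S)}{|S|}\Big\}.$$

*Proof* We have $P_{-f}\le0$ on subsets of $A$, and $P_f\le0$ on subsets of $\mathbb I\setminus A$. By Lemma 1(i), it remains to bound $P_{-f}(S)$ for $S\subset\mathbb I\setminus A$. A maximal run of $S$ contributes at most $2$. It contributes at most $0$ unless it is a maximal run of zeros. Hence $P_{-f}(S)\le(\frac22+\frac23)|S|$. □

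For the logarithmic rate we build a binary tree of thin corridors. Fix an odd $q\ge7$, and put $p:=(q-1)/2$ and $\rho_q:=2-2/q>5/3$. There are three kinds of *pieces*, each placed by means of its entry pixel $(x,y)$.

- A *link* of direction $\sigma=\pm1$ is the square $\{x,x+1\}\times\{y,y+\sigma\}$ together with the tail $\{x+2,\dots,x+q-3\}\times\{y+\sigma\}$. Its successor has the entry $(x+q-2,y+\sigma)$.
- A *fork* is the column $\{x\}\times\{y-p,\dots,y+p\}$. Its two successors have the entries $(x+1,y\pm p)$.
- A *cap* is the square $\{x,x+1,x+2\}\times\{y-1,y,y+1\}$. It has no successor.

Links and forks have $q$ pixels. The pair of neighbors leading from a piece to the entry of a successor is called a *joint*.

Let $d\ge1$, $n_k:=q4^{d-k}$ for $0\le k\le d$, and $n:=n_0$. A *branch* of generation $k$ and direction $\sigma$ consists of $n$ consecutive links. The first $n_k$ have direction $\sigma$, and the others have the directions $\sigma,-\sigma,\sigma,\dots$

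We start with one branch of generation $0$ and direction $+1$. A branch of generation $k<d$ is followed by a fork. At the upper and lower ends of the fork begin branches of generation $k+1$, with directions $+1$ and $-1$, respectively. A branch of generation $d$ is followed by a cap. Let $A_d$ be the union of all pieces. A *chain* is a sequence of successive pieces from the first link to a cap.

**Lemma 4** *The image $f=1_{A_d}$ has $\eta_f=\rho_q$.*

*Proof* We first check the geometry. A branch of generation $k$ ends $n_k$ or $n_k+1$ rows away from its entry. All pieces that follow it lie within

$$1+\sum_{j>k}(p+n_j+1)\le1+\tfrac23n_k\le n_k$$

rows of its final row. So the two subtrees of a fork centered in row $y$ lie in the rows $\ge y+p$ and $\le y-p$. Two pixels of $A_d$ whose rows differ by at most $5$ thus belong to a common chain.

The pieces of a chain occupy consecutive disjoint ranges of columns and touch only at the joints. Each column of a chain is an interval, and this interval contains that of an adjacent column. This excludes vertical gaps of length at most $2$ and horizontal gaps of length $1$. So Lemma 3 applies.

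Let $T$ be a subset of a piece $Q$. Call $(i,j)\in\partial T$ a *cut pair* if $j\in Q$ or if $(i,j)$ is a joint to a successor of $Q$. Let $k(T)$ be the number of cut pairs, and put $\widetilde P(T):=|\partial T|-2k(T)$.

For $S\subset A_d$, a joint $(i,j)$ contributes $-|1_S(i)-1_S(j)|\le1_S(j)-1_S(i)$ to $P_f(S)$. Therefore

$$P_f(S)\le\sum_Q\widetilde P(S\cap Q).$$

Since $\widetilde P$ is additive over components, it suffices to show $\widetilde P(T)\le\rho_qm$ for connected $T$ with $m$ pixels. In a cap, counting runs as in Lemma 3 gives $\widetilde P(T)\le4m/3$. If $T$ contains the whole square of a link, then $|\partial T|=2m$ and $k(T)=1$. In all other cases in a link or a fork, $|\partial T|\le2m+2$ and $k(T)\ge2$. So in links and forks $\widetilde P(T)\le2m-2\le\rho_qm$, because $m\le q$.

This proves $\eta_f\le\rho_q$. The first link has signed perimeter $2q-2$, which gives equality. □

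*Proof of the lower bounds in Theorem 4* Below, $c$ and $C$ denote positive constants that depend only on $\psi,\beta,g,q$ and may change between occurrences. Put

$$\bar h_i:=h_i+4\xi,\qquad H:=\|h\|_\infty+4\xi.$$

Then $E=B(H-4\xi)$. Since $\xi=o(s)$ and $B'\ge c$ on $[0,4]$, it suffices to bound $H-\eta_f$ from below by the orders in (17).

For neighbors $i,j\in A$ let $z_{ij}:=\varphi'(r_i-r_j)=-\varphi'(\hat u_i-\hat u_j)\in[-1,1]$. For $S\subset A$, let $w(S)$ count the pairs $(i,j)\in\partial S$ with $j\notin A$. Each such pair has $\varphi'(\hat u_i-\hat u_j)\ge1-\xi$. Hence (9) gives

$$\sum_{(i,j)\in\partial S,\ j\in A}z_{ij}\ \ge\ w(S)-\sum_{i\in S}\bar h_i\ \ge\ w(S)-H|S|. \tag{18}$$

The function $g$ is odd, nondecreasing and uniformly continuous, with limits $\pm1$. Thus

$$\varphi'(t)+\varphi'(t')\ge\tfrac1q\ \Rightarrow\ t+t'\ge cs,\qquad\quad \varphi'(t)\ge\tfrac1q-1\ \Rightarrow\ t\ge-Cs. \tag{19}$$

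Finally, $\psi''\ge c$ on $[-b,b]$ gives, for $t\ge0$,

$$r_i\le E-t\ \Rightarrow\ \bar h_i\le H-ct. \tag{20}$$

In the first two cases we use (19) with $q=7$ and $t'=0$.

*Case $2<\rho\le8/3$.* Let $A$ consist of three consecutive pixels $1,2,3$ in a row. Then $P_f(A)=8$. A proper connected subset $S$ has a boundary pair with $\chi_{ij}=-1$, so $P_f(S)\le2|S|$. Lemma 3 gives $\eta_f=8/3$.

We may assume $H\le11/4$, since otherwise $H-\eta_f\ge 1/12$. Then (18) for $S=\{1\}$ gives $z_{12}\ge1/4$. By (19) and (20), $\bar h_2\le H-cs$. Now (18) for $S=A$ yields $0\ge8-3H+cs$. Hence $H-\eta_f\ge cs$.

*Case $\rho=2$.* Let $N=\lceil s^{-1/2}\rceil$. Let $A$ be a $2\times2$ square with a horizontal tail of $N+1$ pixels, numbered from the free end. Then $P_f(A)=2|A|$, and as before $\eta_f=2$.

We may assume $H\le2+1/(2N)$, since otherwise the claim holds. For $m\le N$, inequality (18) with $S=\{1,\dots,m\}$ gives $z_{m,m+1}\ge2m+1-mH\ge1/2$. By (19) and (20), $\bar h_m\le H-cs(m-1)$. For $S=\{1,\dots,N\}$, inequality (18) now yields

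$$1\ge2N+1-NH+csN(N-1)/2.$$

Hence $H-2\ge c\sqrt s$ for small $s$.

*Case $\rho<2$.* Choose an odd $q\ge7$ with $\rho_q\ge\rho$, and take $A=A_d$. Put $\tau:=1/(2q^2(n+1))$ and suppose that

$$H\le\rho_q+\tau. \tag{21}$$

We show that $r$ then decreases steadily along some chain. For large $d$ this will contradict (18) on the last branch.

*Step 1: choice of the chain.* For a piece $Q$ entered through the joint $(i,j)$, put $\Delta_Q:=1-z_{ij}$. For the first link put $\Delta_Q:=0$. Let $T\subset Q$ contain the entry and have $m$ pixels. By (18) and (21),

$$\sum_{\text{cut pairs of }T}z_{ij}\ \ge\ |\partial T|-2m-k(T)+\frac{2m}q-\Delta_Q-m\tau. \tag{22}$$

Take $T=Q$. For a link with successor $Q'$ we get $\Delta_{Q'}\le\Delta_Q+q\tau$. For a fork with successors $Q',Q''$ we get $\Delta_{Q'}+\Delta_{Q''}\le\Delta_Q+q\tau$.

At each fork, follow the successor with the smaller $\Delta$. Since $(n+1)q\tau=1/(2q)$, induction shows that each branch of this chain starts with $\Delta\le1/(2q)$. Every link and fork of the chain thus satisfies

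$$\Delta_Q+q\tau\le1/q. \tag{23}$$

*Step 2: descent along the chain.* Consider a link of the chain. Number its entry $1$, the two adjacent pixels of the square $2$ and $3$, and the opposite corner $4$. Number the tail $5,\dots,q$ and the next entry $q+1$. Apply (22) and (23) to $T=\{1,\dots,m\}$ for $m=1$, $m=3$ and $4\le m\le q$:

$$z_{12}+z_{13}\ge\frac1q,\qquad z_{24}+z_{34}\ge\frac5q,\qquad z_{m,m+1}\ge\frac{2m-1}q-1. \tag{24}$$

For one $j\in\{2,3\}$ we have $z_{1j}+z_{j4}\ge3/q$. So $r_1-r_4\ge cs$ by (19).

For $4\le m\le q$ and $m'=q+4-m$ we have $z_{m,m+1}+z_{m',m'+1}\ge6/q$. So $(r_m-r_{m+1})+(r_{m'}-r_{m'+1})\ge0$. Summing over $m$ gives $r_4\ge r_{q+1}$. Hence $r$ drops by at least $cs$ from the entry of a link to the next entry.

Moreover, every $z_{ij}$ in (24) is at least $1/q-1$. By (19), $r\le r_1+Cs$ on the whole link.

In a fork of the chain, let $T$ consist of the $m$ pixels farthest from the chosen successor, where $p+1\le m\le q$. Then $|\partial T|=2m+2$ and $k(T)=2$. By (22) and (23), the two values $z_{ij}$ have a sum of at least $(2m-1)/q\ge1$, so both are nonnegative. By (19), $r$ rises by at most $Cs$ from the entry of the fork to the entry of the chosen successor.

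The last branch $S$ of the chain is preceded by $dn$ links and $d$ forks. On $S$ we thus have $r_i\le E-cdns+C(d+1)s$. Since $n=q4^d$, (20) provides constants $c_0>0$ and $d_0$, independent of $s$, such that

$$\bar h_i\le\rho_q+\tau-c_0dns\qquad(i\in S,\ d\ge d_0).$$

*Step 3: conclusion.* The branch $S$ has $qn$ pixels and $w(S)=(2q-2)n=\rho_q|S|$. Exactly two of its boundary pairs lie in $A$. So (18) gives $2\ge qn(c_0dns-\tau)$, that is,

$$c_0dn^2s\le\frac2q+n\tau<1.$$

Now let $d$ be the smallest positive integer with $c_0d(q4^d)^2s\ge1$. For small $s$ we have $d\ge \max\{d_0,2\}$, $d\asymp\log(1/s)$ and $c_0dn^2s\le32$. For this $d$, assumption (21) is false. By Lemma 4,

$$H-\eta_f>\tau\ge\frac cn\ge c\sqrt{ds}\ge c\sqrt{s\log(1/s)}. \qquad\square$$

## 7 Conclusions and Open Questions

For digital images with $b_f\le1/2$, the error of the fully smoothed model equals $b_f$ up to a remainder that is explicit and independent of the image size. The constant of [2] is the extreme case $\eta_f=\eta$. In the setting of Theorem 4, the order $\varepsilon^2/\log(1/\varepsilon)$ in the parameter rule (15) cannot be improved uniformly over these images.

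Theorem 3 gives the faster rates for $\mathcal N8$ when $\eta_f\ge4+\sqrt2$. We have proved optimality of the threshold only for $\mathcal N4$. The leading constants in (17) also remain to be found.

The extensions to rotation-invariant TV and to frame coefficients proposed in [2] are not settled here. Our arguments rely on the regularizer being a sum over pairs of pixels.
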